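# Detecting Bitcoin Cluster Collapse from Shape Alone: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

One wrong link can make an address-clustering heuristic merge two Bitcoin users. Schnoering, Bresson and Vazirgiannis (2026) look for such collapses with graph neural networks. We ask when the shape of a cluster contains any evidence of one. We model each user as an affine preferential attachment tree with parameter $\beta\ge0$, so that the false link is one bridge among many. There are three results. (i) In a cluster of $N$ addresses, a wrongly merged user becomes detectable at size $\exp\big((1+o(1))\sqrt{(1+\beta)\log N}\big)$, and we find the optimal testing error throughout the critical window. (ii) Above this size, an explicit edge score repairs the cluster up to a bounded number of addresses. Below it, no method identifies even a fixed share of the smaller user. (iii) Recognizing the false link by message passing takes depth of order $\sqrt{\log N}$.

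## 1 Introduction

The Bitcoin ledger records payments between addresses and does not say who owns them. Analysts therefore link addresses that appear to share an owner, for example because they were spent together, and treat each connected component as a user.

**Cluster Collapse.** A single false link joins two entire users. Schnoering et al. (2026) propose to undo such merges after the fact. They embed the addresses with a graph neural network (GNN), build a dendrogram inside each cluster, and flag the merges above a threshold. Their theory covers graphs close to a disjoint union of cliques.

**Sparse Clusters.** Heuristic links can be much sparser than this. If each new address is tied to one earlier address of its owner, then every user is a tree, and so is a collapsed cluster. This raises the question studied here: *how large must a wrongly merged user be before the cluster stops looking like a single user?*

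**Contributions.** We answer the question for a standard family of growing trees.

1. We find the sharp threshold and the Gaussian profile of the transition. The threshold grows more slowly than every power of $N$ and faster than every power of $\log N$.
2. We give a flagging criterion that attains the threshold and has a finite-sample false-alarm guarantee. It needs neither $\beta$ nor the user sizes, and it also splits collapses of many users.
3. We determine, up to a constant factor, the depth that a local rule needs to recognize the false link.

## 2 Related Work

**Clustering Heuristics and Their Repair.** Collapse has long been recognized as a risk of address clustering (Meiklejohn et al., 2013; Harrigan and Fretter, 2016). Möser and Narayanan (2022) use a classifier to block doubtful merges, whereas Schnoering et al. (2026) split clusters once they have formed. Neither work gives a lower bound on what can be detected.

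**Inference in Growing Trees.** The shape of a growing tree retains information about its root (Shah and Zaman, 2011; Bubeck, Devroye and Lugosi, 2017; Addario-Berry et al., 2024), even when random edges are added (Devroye et al., 2026). Bubeck, Eldan, Mossel and Rácz (2017) use the sizes of the two sides of edges to distinguish initial seeds.

The closest model to ours is that of Crane and Xu (2024), studied further by Wang and Xu (2026). They superpose an Erdős–Rényi graph on several attachment trees and infer roots and community labels. Our model keeps only the edges needed to connect the trees, so no cycle reveals that anything was added. We test whether there is a second tree at all, and allow it to be far smaller than the first. To our knowledge, neither the threshold for this problem nor recovery with a bounded number of errors was previously known.

## 3 Methodology

### 3.1 Methodology Overview

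A genuine edge with many addresses on both sides tends to be old, so its endpoints have had time to collect descendants. A false link joins two typical addresses, which are young. It therefore sits at the waist of an hourglass, where many nearby edges split the cluster in almost the same way. Our score measures this effect.

**Rationale for the Tree Model.** If users were 2-edge-connected, the false link would be the only bridge and could be read off directly. In a tree, every edge is a bridge.

### 3.2 Graph Construction

Fix $\beta\ge0$, which controls address reuse. A vertex of degree $j$ has *weight* $w(j)=1+\beta(j-1)$. A *user tree* starts from a root and one neighbor. Each further vertex attaches to an existing vertex chosen proportionally to weight. Thus $\beta=0$ gives uniform attachment and $\beta=1$ gives linear preferential attachment. A *mark* is a vertex of the finished tree, also drawn proportionally to weight.

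For $2\le m\le n$ and $N=n+m$, we compare two laws for a tree $T$.

- **One user, $P_N$.** The tree $T$ is a user tree with $N$ vertices.
- **Collapse, $Q_{n,m}$.** Take independent user trees $A$ and $B$ with $n$ and $m$ vertices, and marks $a\in A$ and $b\in B$. Join them by the *false link* $e^*=ab$.

The vertices receive the names $1,\dots,N$ in uniformly random order, and only the named tree is observed.

### 3.3 Flagging and Splitting

Deleting an edge $e$ leaves two *sides*. Let $m_e$ be the size of the smaller one. Deleting two edges $e\ne f$ leaves three components. Let $d(e,f)$ be the size of the middle one, which is the number of addresses that change sides when the cut moves from $e$ to $f$. With $\log_+x=\max(\log x,0)$, define

$$
\sigma(e)=\sum_{f\ne e}\log_+\frac{m_e}{2\,d(e,f)} .
$$

Given $\delta\in(0,1)$, we **flag** $e$ if

$$
\sigma(e)-3\log m_e\ \ge\ \log(N/\delta). \tag{1}
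$$

Given also an integer $K\ge1$, the **refinement** simultaneously deletes every flagged edge $e$ with $\min_f d(e,f)\le K$. It returns the remaining components.

The edges contributing to $\sigma(e)$ lie on one path through $e$. All scores can therefore be computed from subtree sizes in time $O(N\operatorname{diam}T)$.

## 4 Theoretical Guarantees

The proofs are in Appendix A.

**Notation.** Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\mathrm{TV}$ is total variation distance. The parameter $\beta$ is fixed in asymptotic statements. Put

$$
\theta=\frac1{1+\beta},\qquad
m_*=\exp\sqrt{(1+\beta)\log N},\qquad
z=\frac{\theta\log^2m-\log N}{\sqrt{(2\theta/3)\log^3m}} .
$$

### 4.1 Results

We first show that the criterion rarely disturbs a correct cluster.

**Lemma 1.** *For all $\beta\ge0$, $N\ge2$ and $\delta\in(0,1)$, the probability under $P_N$ that some edge is flagged is at most $\delta$.*

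Under a collapse, the score of the false link has Gaussian fluctuations around $\theta\log^2m$, and (1) compares it with roughly $\log N$. The main theorem says that no other use of the tree does better.

**Theorem 2.** *Fix $\delta,\eta\in(0,1)$. As $N\to\infty$, the following hold uniformly in $2\le m\le N/2$.*

1. *$\mathrm{TV}(P_N,Q_{n,m})=\Phi(z)+o(1)$.*
2. *The false link is flagged with probability at least $\Phi(z)-o(1)$.*
3. *Every estimator $\hat B$ of the smaller user satisfies*
$$Q_{n,m}\big(|\hat B\cap B|\ge\eta\,|\hat B\cup B|\big)\le\Phi(z)+o(1).$$

*Parts 1 and 3 remain true if the observer is told $\beta$, $m$ and the root (that of $A$, under $Q_{n,m}$).*

For fixed $\varepsilon>0$, a user with at least $m_*^{1+\varepsilon}$ addresses is therefore exposed with probability tending to one. For a user with at most $m_*^{1-\varepsilon}$ addresses, no test asymptotically beats guessing. The transition occurs where $\log m=\log m_*+O((\log N)^{1/4})$.

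We next turn to repair, and allow any number of users.

**Theorem 3.** *Fix $\delta$, $K$ and $\Delta$. Take independent user trees, each with at least $m$ vertices and with $N$ vertices in total. Connect them by false links along any fixed tree of maximum degree at most $\Delta$, using independent marks as endpoints. As $m\to\infty$, uniformly in the number and sizes of the users:*

1. *each false link is deleted by the refinement with probability at least $\Phi(z)-K^{-\theta}-o(1)$;*
2. *each user has all but at most $\Delta(K^2+K)$ of its addresses in one component with probability at least $1-\delta-2\Delta/K-o(1)$.*

For two users, choose $\delta$ small and $K$ large. The refinement then separates the users and misplaces a bounded number of addresses, with a success probability that comes arbitrarily close to $\Phi(z)$. By Theorem 2, this is also the best probability of obtaining any fixed overlap with $B$. Recovery is thus all or nothing, even inside the critical window.

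Finally, a *depth-$L$ rule* decides whether to report an edge from the subtree within distance $L$ of its endpoints, together with the degrees of those vertices. It may know $N$ and $\beta$ and may use independent random node features. One example is to run an $L$-layer GNN on $T$ and threshold the cosine distance between the endpoints.

**Theorem 4.** *Fix $\varepsilon,\delta\in(0,1)$ and let $N\to\infty$.*

1. *If $L\le(1-\varepsilon)\sqrt{\theta\log N}$, then for every depth-$L$ rule and every $2\le m\le N/2$,*
$$Q_{n,m}(e^*\text{ is reported})\le P_N(\text{some edge is reported})+o(1).$$
2. *Some rule of depth $\lceil9\sqrt{(1+\beta)\log N}\,\rceil$ reports an edge under $P_N$ with probability at most $\delta$, and reports $e^*$ with probability $1-o(1)$ whenever $m\ge m_*^{1+\varepsilon}$.*

Part 1 applies even when the two users have the same size.

### 4.2 Related Work

Lemma 1 of Schnoering et al. (2026) requires the graph Laplacian to be within operator-norm distance less than one of the Laplacian of the ideal union of cliques. Under $Q_{n,m}$ this distance is at least $n-2$, as the diagonal entry at an unmarked leaf of $A$ shows. Our results thus concern graphs to which that guarantee does not apply.

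Several ingredients of the proofs are classical. Formula (2) combines the rumor centrality of Shah and Zaman (2011) with the shape exchangeability of Crane and Xu (2021). The independent indicators in Lemma 5 are those of the Feller coupling (Arratia et al., 1992). Related representations of depths appear in Dobrow and Smythe (1996). Truncating a likelihood ratio before taking its second moment is a standard device; see Butucea and Ingster (2013).

## Conclusion and Limitations

In this model, the size $m_*$ governs both whether a collapse can be noticed and whether it can be undone. A score computed from subtree sizes attains both limits, while rules of fixed depth cannot single out the false link.

The model is stylized, and we report no experiments. The error terms may decay slowly. Real clusters contain cycles, as well as long chains of change addresses that our score could flag wrongly. We also withhold amounts and creation times. Exact creation times would make the problem much easier, since no vertex of a user tree has two older neighbors.

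Theorem 4 leaves the sharp constant open. It also does not cover global steps such as landmark encodings or agglomerative clustering, so it is not an impossibility result for the full pipeline of Schnoering et al.

**Broader Impact.** Detecting false merges can prevent one user's activity from being attributed to another. Our lower bound concerns shape only and gives no privacy guarantee on the real ledger.

## References

- L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin and S. Têtu (2024). Optimal root recovery for uniform attachment trees and $d$-regular growing trees. arXiv:2411.18614.
- R. Arratia, A. D. Barbour and S. Tavaré (1992). Poisson process approximations for the Ewens sampling formula. *Ann. Appl. Probab.* 2.
- S. Bubeck, L. Devroye and G. Lugosi (2017). Finding Adam in random growing trees. *Random Structures Algorithms* 50.
- S. Bubeck, R. Eldan, E. Mossel and M. Z. Rácz (2017). From trees to seeds. *Bernoulli* 23.
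- C. Butucea and Yu. I. Ingster (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.
- H. Crane and M. Xu (2021). Inference on the history of a randomly growing tree. *J. R. Stat. Soc. B* 83.
- H. Crane and M. Xu (2024). Root and community inference on the latent growth process of a network. *J. R. Stat. Soc. B* 86.
- L. Devroye, G. Lugosi and N. Maitra (2026). Finding Adam in noisy trees. arXiv:2607.18201.
- R. P. Dobrow and R. T. Smythe (1996). Poisson approximations for functionals of random trees. *Random Structures Algorithms* 9.
- M. Harrigan and C. Fretter (2016). The unreasonable effectiveness of address clustering. *IEEE ATC*.
- S. Meiklejohn et al. (2013). A fistful of bitcoins. *Internet Measurement Conference*.
- M. Möser and A. Narayanan (2022). Resurrecting address clustering in Bitcoin. *Financial Cryptography*.
- H. Schnoering, R. Bresson and M. Vazirgiannis (2026). Refining heuristic-based Bitcoin address clustering with graph neural networks. arXiv:2609.01942.
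- D. Shah and T. Zaman (2011). Rumors in a network: who's the culprit? *IEEE Trans. Inform. Theory* 57.
- J. Wang and M. Xu (2026). Community detection on a randomly growing network. arXiv:2606.07447.

## Appendix A. Proofs of Section 4

We write "whp" for "with probability tending to one", $O_P$ for a bound in probability, and $\ell=\log m$.

### A.1 Likelihoods

A tree with $t\ge2$ vertices has total weight $W_t=(1+\beta)t-2\beta$. Let $s_T(f,v)$ be the size of the side of the edge $f$ that does not contain the vertex $v$. Put

$$
Z_n=\prod_{t=2}^{n-1}W_t,\qquad
\Psi(T)=\prod_v\prod_{j=1}^{\deg v-1}w(j),
$$

$$
r(T,v)=\frac1{|T|}\prod_f\frac1{s_T(f,v)},\qquad
R(T)=\sum_v r(T,v).
$$

By the hook formula for trees, $T$ can be grown from $v$ in $N!\,r(T,v)$ orders. Each order has probability $\Psi(T)/(N!Z_N)$, names included. The joint law of the tree and its root $\rho$ is therefore

$$
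P_N(T,\rho)=\Psi(T)\,r(T,\rho)/Z_N. \tag{2}
$$

Adding the edge $ab$ multiplies $\Psi(A)\Psi(B)$ by the weights of $a$ and $b$. So the joint law of the collapsed tree, the root of $A$ and the false link is

$$
Q_{n,m}(T,\rho,e)=\kappa_{n,m}\frac{\Psi(T)\,r(A,\rho)R(B)}{Z_N},
\qquad
\kappa_{n,m}=\frac{Z_N}{\binom Nm Z_{n+1}Z_{m+1}}. \tag{3}
$$

Expanding the products gives

$$
N\kappa_{n,m}=\prod_{t=2}^m\frac{W_{n+t-1}/(n+t-1)}{W_t/t}\in\big[1,\ (1+\beta)m^2\big]. \tag{4}
$$

Indeed, $W_t/t$ is nondecreasing and at most $1+\beta$. The factor with $t=2$ is at most $1+\beta$, and each later factor is at most $t/(t-2)$.

### A.2 Spines

In a rooted tree, the *fringe subtree* of a non-root vertex consists of that vertex and its descendants. The *spine* is the path from the root to the mark. The *spine set* $S$ is the set of sizes of the fringe subtrees containing the mark. Let $s^*=\max S$, with $s^*=0$ if $S$ is empty.

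A *planted tree* is grown by the rule of Section 3.2 from a single vertex whose degree counts one extra edge. Its law is proportional to $\Psi r$, with that edge counted in $\Psi$. With $s$ vertices, it has total weight $(1+\beta)s-\beta$.

Let $\Xi$ contain each integer $j\ge1$ independently with probability $p_j=\theta/(j+\theta)\le1/(j+1)$. Since $1-p_j\le(j/(j+1))^\theta$, for integers $1\le x\le y$ we have

$$
\Pr\big(\Xi\cap[x,y)=\emptyset\big)\le(x/y)^\theta. \tag{5}
$$

**Lemma 5.** *In a planted tree of size $n$, the set $S$ has the law of $\Xi\cap[1,n)$. In a user tree of size $n$, given $s^*$, the set $S\setminus\{s^*\}$ has the law of $\Xi\cap[1,s^*)$. Moreover, $\Pr(s^*<x)\le(x/n)^\theta$ for integers $1\le x\le n$.*

*Proof.* Label vertices by arrival time and give the mark an extra edge. The probability of a labelled marked tree is then proportional to $\Psi$.

Fix $S=\{s_1>\dots>s_k\}$, and set $s_0=n$ and $s_{k+1}=0$. Deleting the spine edges leaves blocks of sizes $b_i=s_i-s_{i+1}$. The $i$th spine vertex precedes all other vertices of blocks $i,\dots,k$. The number of ways to distribute arrival times among the blocks is therefore

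$$
\prod_{i=0}^k\binom{s_i-1}{b_i-1}=\frac{(n-1)!}{\prod_{i\ge0}(b_i-1)!\,\prod_{i\ge1}s_i}.
$$

In a planted tree, each spine vertex has two edges outside its block. A block with $t$ vertices then has weight $t/\theta$. Summing its contribution to $\Psi$ over all its growth histories gives $\theta^{1-b_i}(b_i-1)!$. Hence $\Pr(S)\propto\prod_{s\in S}\theta/s$, which is the law of $\Xi\cap[1,n)$.

In a user tree, the root has only one edge outside its block. This multiplies the last expression by

$$
\prod_{t=1}^{n-s^*-1}\Big(1-\frac{1-\theta}t\Big).
$$

This factor depends only on $s^*$ and is nondecreasing in it. It therefore preserves the conditional law given $s^*$ and makes $s^*$ stochastically larger. Now apply (5). ∎

**Twigs.** For $h<n$, an *$h$-twig* of a user tree is a maximal fringe subtree with at most $h$ vertices. Distinct twigs are disjoint. We use three facts.

**(T1)** Condition on the vertex sets of the twigs, the vertices they hang from, and the rest of the rooted tree. The twigs are then independent planted trees, because (2) factorizes. Their total weights depend only on their sizes, so we may also condition on which twigs contain the marks.

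**(T2)** Suppose $h\to\infty$ and $h=o(n)$. By Lemma 5, $S\cap[1,h]$ can be coupled to equal $\Xi\cap[1,h]$ whp. The twig containing the mark has size $\max(S\cap[1,h])$. By (5), whp this twig exists and has at least $h'$ vertices, for any given $h'=o(h)$. By (T1), its law as a marked tree is within $o(1)$ in total variation of a law that does not depend on $n$.

**(T3)** A second, independent mark falls in the same twig with probability $O(h/n)$.

For two sets $S,S'$ of positive integers, define

$$
X_M=\sum_{s\in S}\log_+\frac M{2s}+\sum_{s\in S'}\log_+\frac M{2s}.
$$

**Lemma 6.** *Let $S,S'$ be independent. Suppose each is either a copy of $\Xi$ or the spine set of a user tree of size at least $M$. As $M\to\infty$, uniformly in those sizes,*

$$
\frac{X_M-\theta\log^2M}{\sqrt{(2\theta/3)\log^3M}}\ \Longrightarrow\ \mathcal N(0,1).
$$

*Proof.* For two copies of $\Xi$, the variable $X_M$ is a sum of independent terms bounded by $\log M$. Its mean and variance are

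$$
2\sum_{j<M/2}p_j\log\frac M{2j}=\theta\log^2M+O(\log M),
$$

$$
2\sum_{j<M/2}p_j(1-p_j)\log^2\frac M{2j}=\frac{2\theta}3\log^3M+O(\log^2M).
$$

Lindeberg's theorem applies.

A spine set can be coupled to agree with $\Xi$ below $s^*$. Fix $u\in(0,1/2)$. For large $M$, we have $s^*\ge uM$ with probability at least $1-(2u)^\theta$. On that event the corresponding sums differ by at most $(1+|\Xi\cap[uM,M]|)\log(1/u)$, whose mean is bounded in $M$. The replacement thus changes $X_M$ by $O_P(1)$. ∎

### A.3 Proof of Lemma 1

An edge with $m_e\le2$ has score zero and is not flagged. Let $e=ab$ have sides $A\ni a$ and $B\ni b$, of sizes $n\ge m\ge3$. We claim that

$$
R(T)\,e^{\sigma(e)}\le2m\,R(A)R(B). \tag{6}
$$

Let $F=\{f\ne e:d(e,f)<m/2\}$. An edge of $F$ in $A$ has more than half of $A$ beyond it, as seen from $a$. These edges therefore form a path starting at $a$. Let $a'$ be its other end, with $a'=a$ if the path is empty, and define $b'$ likewise. Let $U$ be the component of $a'$ in $A-F$. Fewer than $3m/2$ vertices of $T$ lie outside $U$.

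For $v\in T$, $x\in A$ and $y\in B$,

$$
\frac{r(A,x)\,r(B,y)}{r(T,v)}
=\frac{N s_T(e,v)}{nm}\prod_{f\in A}\frac{s_T(f,v)}{s_A(f,x)}\prod_{f\in B}\frac{s_T(f,v)}{s_B(f,y)}. \tag{7}
$$

The prefactor is at least one. In each of the following two cases, every edge factor is at least one, and the factor of $f\in F$ is at least $m/(2d)$, where $d=d(e,f)$.

- *Take $v\in U$, $x=v$ and $y=b'$.* For $f\in A$, the numerator equals the denominator or exceeds it by $m$, and the factor is $(m+d)/d$ if $f\in F$. For $f\in B$, the factor is $(m-d)/d$ if $f\in F$, and one otherwise.
- *Take any $v$, and let $x,y$ be centroids of $A,B$.* Each denominator is then the size of the smaller side of $f$ within $A$ or $B$, so it is at most the numerator. For $f\in F$ it equals $d$, while both sides of $f$ in $T$ have more than $m/2$ vertices.

In both cases (7) is at least $e^{\sigma(e)}$. Use the first case for $v\in U$ and the second for $v\notin U$. Summing over $v$ gives $R(T)e^{\sigma(e)}\le(1+3m/2)R(A)R(B)$, which implies (6).

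Since (3) is a probability law, (2), (4) and (6) give

$$
\mathbb E_{P_N}\sum_{e:\,m_e=m}e^{\sigma(e)}\le\frac{2m}{\kappa_{n,m}}\le2mN .
$$

By Markov's inequality, some edge is flagged with probability at most $\sum_{m\ge3}2\delta/m^2<\delta$. ∎

### A.4 Proof of Theorem 2

Passing to subsequences, assume that $z\to z_0\in[-\infty,\infty]$ and that $m$ is constant or tends to infinity. Write $P=P_N$ and $Q=Q_{n,m}$. Let $X_m$ be computed from the spine sets $S$ of $(A,a)$ and $S'$ of $(B,b)$. For any random $\xi=O_P(\ell)$,

$$
Q(X_m\ge\log N+\xi)\to\Phi(z_0). \tag{8}
$$

For $m\to\infty$, this follows from Lemma 6. For constant $m$, the variable $X_m$ is bounded and $z_0=-\infty$.

**Achievability.** Each element of $S$ or $S'$ equals $d(e^*,f)$ for the corresponding spine edge $f$. Hence $\sigma(e^*)\ge X_m$, and (8) proves part 2. With Lemma 1, this gives $\mathrm{TV}\ge\Phi(z_0)-\delta-o(1)$ for every $\delta>0$.

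The remaining upper bounds are trivial if $z_0=\infty$. Assume $z_0<\infty$, so that $m=N^{o(1)}$, and put $q=1-\Phi(z_0)$. Reveal $\rho$ to the observer, which can only help.

**The likelihood ratio.** Let $\mathcal E$ be the set of edges with exactly $m$ vertices below them. For $e\in\mathcal E$, let $B_e$ be the side below $e$ and $A_e$ the other side. The sets $B_e$ are disjoint. By (2) and (3),

$$
Q(T,\rho,e)=P(T,\rho)\,\Lambda_e,\qquad
\Lambda_e=\kappa_{n,m}\frac{r(A_e,\rho)R(B_e)}{r(T,\rho)}. \tag{9}
$$

The likelihood ratio of the rooted tree is $\sum_{e\in\mathcal E}\Lambda_e$.

Let $\rho'$ be the root of $B$. Identity (7) gives

$$
N\Lambda_{e^*}=N\kappa_{n,m}\cdot\frac{R(B)}{r(B,\rho')}\cdot\frac Nn
\prod_{s\in S}\frac{m+s}s\prod_{s\in S'}\frac{m-s}s .
$$

The same identity holds for any choice of root in $B$. Move $\rho'$ down the spine until only the elements $s<m/2$ of $S'$ remain. Using (4), we obtain the deterministic bound

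$$
N\Lambda_{e^*}\ge e^{X_m}. \tag{10}
$$

For an upper bound, keep the true root. By (2), its conditional law given $B$ is $r(B,\cdot)/R(B)$, so $R(B)/r(B,\rho')$ has mean $m$. Each factor in the two products is at most $1+m/s$, and

$$
\log(1+m/s)-\log_+\frac m{2s}\le\min(\log3,\ m/s).
$$

By Lemma 5, the expected sum of these errors is at most

$$
2\log3+2\sum_s p_s\min(\log3,m/s)=O(\ell).
$$

Together with (4) and (10), this yields $\log(N\Lambda_{e^*})=X_m+O_P(\ell)$. By (8), for each fixed $\gamma>0$,

$$
Q(\Lambda_{e^*}\le\gamma)\to q. \tag{11}
$$

**Recovery.** Because the $B_e$ are disjoint, at most $1/\eta$ of them satisfy $|\hat B\cap B_e|\ge\eta|\hat B\cup B_e|$. By (9), the probability that $\hat B$ succeeds and $\Lambda_{e^*}\le\gamma$ is at most $\gamma/\eta$. By (11), its total success probability is at most $\Phi(z_0)+\gamma/\eta+o(1)$. Letting $\gamma\to0$ proves part 3.

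**The truncated second moment.** Put $Y=\sum_{e\in\mathcal E}\Lambda_e\mathbf 1\{\Lambda_e\le\gamma\}$. By (9) and (11), $\mathbb E_PY\to q$. The diagonal terms contribute at most $\gamma$ to $\mathbb E_PY^2$.

For distinct $e,f\in\mathcal E$, let $A'=T\setminus(B_e\cup B_f)$ and $n'=n-m$. We have

$$
r(A_e,\rho)\,r(A_f,\rho)\le r(T,\rho)\,r(A',\rho). \tag{12}
$$

To see this, recall that $1/r$ is the product over vertices of their numbers of descendants, themselves included. Vertices of $B_e\cup B_f$ contribute equally to both sides. A vertex with $s$ descendants in $A'$ gains $x,y\in\{0,m\}$ descendants from $B_e,B_f$, and $(s+x)(s+y)\ge s(s+x+y)$.

Define $Q_2$ by attaching two independent marked user trees of size $m$ to independent marks $a_1,a_2$ of a user tree $A'$ of size $n'$. Call the two links $e,f$. As in (3),

$$
Q_2(T,\rho,e,f)=\frac{n'!\,(m!)^2}{N!}\cdot
\frac{\Psi(T)\,r(A',\rho)R(B_e)R(B_f)}{\chi\,W_{n'}Z_{n'+1}Z_{m+1}^2}.
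$$

Here $\chi=1$ if $a_1\ne a_2$. Otherwise $\chi$ is a ratio $w(j+1)/w(j)\le1+\beta$. Combining this formula with (9) and (12) gives

$$
P(T,\rho)\Lambda_e\Lambda_f\le\chi\,\frac{\kappa_{n,m}W_{n'}}{\kappa_{n',m}W_n}\,Q_2(T,\rho,e,f). \tag{13}
$$

By the product formula in (4), the fraction is $1+O(m/n)$.

Take $h=\lfloor\sqrt n\rfloor$. By (T2) and (T3), whp $a_1$ and $a_2$ lie in different $h$-twigs of $A'$, each of size at least $m$. On this event $\chi=1$, and neither attached tree alters the other's spine set below $m$. Conditionally on it, (T1) and Lemma 5 show that these two truncated spine sets are independent copies of $\Xi\cap[1,m)$.

The lower bounds (10) for $\Lambda_e$ and $\Lambda_f$ are therefore conditionally independent, and (8) applies to each. Hence

$$
\mathbb E_{Q_2}\big[\chi\,\mathbf 1\{\Lambda_e\le\gamma,\ \Lambda_f\le\gamma\}\big]\le q^2+o(1).
$$

By (13), $\operatorname{Var}_PY\le\gamma+o(1)$. Consequently,

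$$
\mathrm{TV}\le\mathbb E_P\Big(1-\sum_e\Lambda_e\Big)_+\le\mathbb E_P(1-Y)_+\le1-q+\sqrt\gamma+o(1).
$$

Letting $\gamma\to0$ proves part 1. ∎

### A.5 Proof of Theorem 3

We first record a sufficient condition for flagging. An edge $e$ is flagged if, for some $1\le M\le m_e$ and some set $F$ of other edges,

$$
\sum_{f\in F}\log_+\frac M{2d(e,f)}\ \ge\ \log(N/\delta)+3\log M. \tag{14}
$$

Indeed, each term is at most $\log M$, so at least three terms are positive. Replacing $M$ by $m_e$ raises each positive term by $\log(m_e/M)$, which gives (1).

**False links.** Let $e^*=ab$ be a false link, and put $h=\lfloor m/\ell\rfloor$. By (T2) and (T3), whp the $h$-twigs containing $a$ and $b$ exist and contain no other mark. Each element $s\le h$ of either spine set then equals $d(e^*,f)$ for its spine edge $f$.

Since $m_{e^*}\ge h$, condition (14) shows that $e^*$ is flagged when $X_h\ge\log(N/\delta)+3\log h$. We have $\log^2h=\ell^2-o(\ell^{3/2})$, so Lemma 6 gives this event probability $\Phi(z)+o(1)$.

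Moreover, $\min_fd(e^*,f)\le K$ unless the spine set of $a$ misses $[1,K]$. By (5) and (T2), this exception has probability at most $K^{-\theta}+o(1)$. Part 1 follows.

**Genuine edges.** Fix a user $A$ with $n\ge m$ vertices and root $\rho$. Suppose that an edge $e$ of $A$ is deleted, and let $C$ be a smaller side of $e$ within $A$.

First suppose that $C$ contains no mark. Then $m_e=|C|$ in both $T$ and $A$. Edges $f$ outside $A$ have $d(e,f)\ge n-|C|\ge m_e$ and contribute nothing to the score. For $f$ in $A$, the value of $d(e,f)$ in $T$ is at least its value in $A$. So $e$ is also flagged in $A$ taken alone. By Lemma 1, such an edge exists with probability at most $\delta$.

Next suppose that $C$ contains a mark $a$ and $|C|>K^2+K$. Choose $f$ with $d(e,f)\le K$. The edge $f$ lies in $A$, since otherwise the middle component would contain a whole side of $e$ in $A$. For $m>K$, the middle component contains no mark, since it would then contain another user. Thus $e$ and $f$ split $A$ into consecutive parts $C_1,D,C_2$ with

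$$
a\in C_1,\qquad K^2<|C_1|\le n/2,\qquad |D|\le K.
$$

We bound the probability that such a splitting exists according to the position of the root.

- *The root lies in $C_2$.* The spine set of $a$ then contains $y$ and $y+j$ for some $y>K^2$ and $1\le j\le K$. By Lemma 5, this has probability at most
$$
\sum_{j=1}^K\sum_{y>K^2}p_y\big(p_{y+j}+\Pr(s^*=y+j)\big)\le\frac2K .
$$
- *The root lies in $C_1$.* Then $C_2$ and $C_2\cup D$ are fringe subtrees of size at least $n/2-K$. For large $n$, a fresh independent mark falls in $C_2$ with conditional probability at least $1/3$. Applying the preceding sum to that mark, over $y\ge n/2-K$, bounds the probability of this case by $O(K/n)$.
- *The root lies in $D$.* Its degree in $A$ is then at most $K+1$. This has probability $o(1)$, because at size $t$ the root gains a neighbor with conditional probability at least $1/W_t$, and $\sum_t1/W_t=\infty$.

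There are at most $\Delta$ marks. Outside an event of probability $\delta+2\Delta/K+o(1)$, every deleted edge of $A$ therefore has a side in $A$ that contains a mark and has at most $K^2+K$ vertices.

For large $n$, the sides of this kind containing a given mark are nested. Their union over all marks has at most $\Delta(K^2+K)$ vertices. Its complement in $A$ is an intersection of subtrees, hence connected, and contains no deleted edge. Part 2 follows. ∎

### A.6 Proof of Theorem 4

**Lower bound.** Put $M=\lceil m_*^{1-\varepsilon/2}\rceil$. For $m\le M$ we have $z\to-\infty$ uniformly, and the claim follows from Theorem 2.

For $m>M$, put $h=\lfloor M/\log M\rfloor$. By (T2), the pair of marked $h$-twigs at the ends of $e^*$ has the same law under $Q_{n,m}$ and $Q_{N-M,M}$, up to $o(1)$ in total variation. In each twig, the distance from the mark to the top is $|S\cap[1,h]|-1$. By (T2) and Chebyshev's inequality, this distance is

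$$
(1+o_P(1))\,\theta\log h=(1-\varepsilon/2+o_P(1))\sqrt{\theta\log N},
$$

which exceeds $L$ whp. So whp everything the rule sees at $e^*$ lies inside the two twigs. Its probability of reporting $e^*$ under $Q_{n,m}$ is therefore within $o(1)$ of that under $Q_{N-M,M}$, a case already settled.

**Upper bound.** Report an edge if it is flagged in every $N$-vertex tree consistent with the observed neighborhood. Reported edges are flagged, so Lemma 1 gives the false-alarm bound.

Let $m\ge m_*^{1+\varepsilon}$, and now put $h=\lfloor m_*^{1+\varepsilon/2}\rfloor$ and $M=\lfloor h/\log h\rfloor$. By (T2), whp both marked $h$-twigs have at least $M$ vertices. By Lemma 6,

$$
X_M=\big((1+\varepsilon/2)^2+o_P(1)\big)\log N .
$$

So whp the two twigs alone certify both $m_{e^*}\ge M$ and condition (14). It remains to show that the rule sees them entirely.

In a planted tree of size $s\le h$, the depth of the mark is $|S|$, and Lemma 5 gives

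$$
\mathbb E\,e^{|S|}=\prod_{j<s}\big(1+(e-1)p_j\big)\le s^{e-1}.
$$

Given the tree, each vertex is the mark with probability at least $\theta/s$. The height $H$ therefore satisfies $\mathbb E\,e^H\le h^e/\theta$, and

$$
\Pr(H>3\log h)\le h^{e-3}/\theta\to0.
$$

By (T1), whp both twigs have diameter at most $6\log h\le9\sqrt{(1+\beta)\log N}$, so they lie in the observed neighborhood. ∎
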